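# A short proof of ergodicity for the Metropolized adaptive subspace algorithm in Bayesian variable selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** An elementary proof is given for the ergodicity and the weak law of large numbers of the Metropolized Adaptive Subspace (MAdaSub) algorithm of Staerk, Kateri and Ntzoufras. Both assertions follow from one lemma: a centred random test function which changes slowly along the iterations has asymptotically zero mean at the current model. A fixed test function gives ergodicity, and the same function multiplied by its own running average gives the law of large numbers. No coupling, Poisson equation, martingale limit theorem or Markov chain convergence theorem is used. The proof covers all tuning parameters, the parallel version of the algorithm, and posteriors under which some models have probability zero.

## 1 Introduction

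Bayesian variable selection with $p$ covariates leads to a posterior distribution on $2^p$ models, which is usually explored by Markov chain Monte Carlo (MCMC). Adaptive samplers learn their proposals from the models they have already visited (see e.g. Nott and Kohn, 2005; Griffin et al., 2021). The Metropolized Adaptive Subspace (MAdaSub) algorithm of Staerk et al. (2024) is an independence sampler of this kind, in which each covariate is proposed according to its past inclusion frequency. Their main theorem states that MAdaSub is ergodic and satisfies the weak law of large numbers, whatever its tuning parameters.

The difficulty is that the sampled models do not form a Markov chain. Each transition kernel preserves the posterior, but the kernel in use is correlated with the model to which it is applied. This dependence has been handled by mixingales (Haario et al., 2001; Atchadé and Rosenthal, 2005), by the Poisson equation (Andrieu and Moulines, 2006; Laitinen and Vihola, 2024) and by coupling (Roberts and Rosenthal, 2007). The original proof for MAdaSub verifies the hypotheses of the coupling theorem.

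In this note we give a direct proof, in which the test function is allowed to adapt along with the sampler. The class of slowly adapting test functions is preserved by the current transition matrix, so that only one step of the algorithm has to be analysed. Since a running average also adapts slowly, the same analysis yields the law of large numbers.

Section 2 recalls the algorithm. Section 3 states the theorem, explains the idea of the proof and compares it with earlier arguments. The parallel version is treated in Section 4, and Section 5 discusses the scope of the method. Complete proofs are given in Appendices A and B.

## 2 The setting

Let $\mathcal M$ be the set of all subsets of $\{1,\dots,p\}$ and let $\pi$ be any probability distribution on $\mathcal M$. In applications, $\pi$ is the exact or approximate posterior model distribution. Its inclusion probabilities are $\pi_j=\sum_{S\ni j}\pi(S)$. For $f:\mathcal M\to\mathbb R$ we write $\pi(f)=\sum_S\pi(S)f(S)$, and we call $f$ *centred* if $\pi(f)=0$.

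Fix $\epsilon\in(0,0.5)$. For $\boldsymbol r\in[\epsilon,1-\epsilon]^p$, one Metropolis–Hastings step from the model $S$ proposes the model $V$ with probability

$$q(V;\boldsymbol r)=\prod_{j\in V}r_j\prod_{j\notin V}(1-r_j)\;\ge\;\epsilon^p \tag{1}$$

and accepts it with probability

$$\alpha(V\mid S;\boldsymbol r)=\min\left\{1,\frac{\pi(V)\,q(S;\boldsymbol r)}{\pi(S)\,q(V;\boldsymbol r)}\right\}. \tag{2}$$

After a rejection it stays at $S$. We denote the transition matrix of this step by $P_{\boldsymbol r}$.

MAdaSub starts from a fixed or random model $S^{(0)}$, a vector $\boldsymbol r^{(0)}\in(0,1)^p$ and parameters $L_1,\dots,L_p>0$. Its proposal probabilities after $t$ iterations are

$$r_j^{(t)}=\frac{L_jr_j^{(0)}+\sum_{i=1}^t\mathbf 1_{S^{(i)}}(j)}{L_j+t},\qquad j=1,\dots,p. \tag{3}$$

Let $\tilde{\boldsymbol r}^{(t)}$ be obtained by moving each $r_j^{(t)}$ to the nearest point of $[\epsilon,1-\epsilon]$, and put $P_t=P_{\tilde{\boldsymbol r}^{(t)}}$. With $\mathcal F_t=\sigma(S^{(0)},\dots,S^{(t)})$, the next model is drawn according to

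$$\Pr\big(S^{(t+1)}=V\mid\mathcal F_t\big)=P_t\big(S^{(t)},V\big),\qquad V\in\mathcal M. \tag{4}$$

**Remark 2.1.** Models with $\pi(S)=0$ occur, for example, when the prior bounds the model size. For such $S$ we use the usual convention $\alpha(V\mid S;\boldsymbol r)=1$. In the indeterminate case $\pi(S)=\pi(V)=0$, any other fixed value in $[0,1]$ would serve equally well.

## 3 Ergodicity via slow test functions

### 3.1 Serial version of the algorithm

The following is Theorem 1 of Staerk et al. (2024), with its two assertions written out.

**Theorem 1.** *Let $\boldsymbol r^{(0)}\in(0,1)^p$, $L_1,\dots,L_p>0$, $\epsilon\in(0,0.5)$ and the distribution of $S^{(0)}$ be arbitrary. Then, as $t\to\infty$:*

*(a) (Ergodicity.) $\displaystyle\max_{A\subseteq\mathcal M}\big|\Pr(S^{(t)}\in A)-\pi(A)\big|\to0$.*

*(b) (Weak law of large numbers.) For every $g:\mathcal M\to\mathbb R$, the average $\frac1t\sum_{i=1}^tg(S^{(i)})$ converges to $\pi(g)$ in mean square, and hence in probability.*

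The idea of the proof (see Appendix A) is to study $E[f_t(S^{(t)})]$ for bounded centred functions $f_t$ which may depend on the past but change less and less from one iteration to the next. Up to a vanishing error, advancing time by one step has the same effect as replacing $f_t$ by $P_tf_t$. A time shift does not change $\limsup_t|E[f_t(S^{(t)})]|$, whereas $P_t$ shrinks centred functions by a fixed factor. As the replacement can be repeated, the limit superior must be zero. For centred $g$, the two parts of the theorem correspond to the choices

$$f_t=g\qquad\text{and}\qquad f_t=\Big(\frac1t\sum_{i=1}^tg(S^{(i)})\Big)\,g .$$

As in the original paper, part (b) identifies the limit of the proposal probabilities.

**Corollary 2.** *Under the assumptions of Theorem 1, $r_j^{(t)}\to\pi_j$ in probability for each $j$.*

### 3.2 Comparison to related proofs

Staerk et al. (2024) use three lemmas and a small-set theorem of Roberts and Rosenthal (2004) to establish simultaneous uniform ergodicity and diminishing adaptation. The conclusion is then supplied by Roberts and Rosenthal (2007), who couple the sampler over a time window with a chain whose adaptation has been stopped. Their law of large numbers needs a further argument, which cuts the trajectory into blocks. Recent extensions follow the same route (Brown and Rosenthal, 2024; Chotard, 2026). Here, Lemma A.2 and the expansion of a square replace both the coupling and the blocks. In addition, the minorization constant $\epsilon^{2p}\min_S\pi(S)$ of the original proof vanishes in the situation of Remark 2.1, while the constant $\epsilon^p$ used here does not.

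Two earlier treatments aim expressly at accessibility. Giordani and Kohn (2010), extending the finite-state results of Nott and Kohn (2005), prove convergence of the marginals and a strong law for adaptive independence samplers, assuming a polynomial rate of adaptation. Laitinen and Vihola (2024) give a self-contained proof of the law of large numbers. They solve the Poisson equation for each kernel, split the ergodic sum into a martingale and two further terms, and bound the dependence of the Poisson solution on the kernel. Some of these steps shorten on a finite space. However, the decomposition concerns averages, so that part (a) of Theorem 1 would still need its own argument. In the present proof the dependence between kernel and state is dealt with once for both parts, by a single conditional expectation.

Several ingredients are classical. Lemma A.1 is Doeblin's contraction argument with the standard minorization for independence samplers (cf. Mengersen and Tweedie, 1996). Replacing a test function by its iterates under the kernel appears in Breiman (1960) for homogeneous chains, and test functions depending on the past are familiar from stochastic averaging (Kushner, 1984). For a fixed test function, Lemma A.2 is a form of the comparison with a frozen kernel in Roberts and Rosenthal (2007) and Fort et al. (2011, Theorem 2.1). The latter authors also allow parameter-dependent test functions in their strong law (Theorem 2.7). Expanding a squared error recursively is standard in stochastic approximation (Robbins and Monro, 1951).

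The contribution of this note is to work with a class of test functions which is closed under $f_t\mapsto P_tf_t$, and to obtain the law of large numbers by inserting the running average into the test function. We are not aware of an earlier proof for adaptive MCMC along these lines.

## 4 Parallel version of the algorithm

In the parallel version of MAdaSub, $K$ workers run their own chains $S^{(k,0)},S^{(k,1)},\dots$ with independent random numbers and pool their inclusion counts after every $T$ iterations. Let $\tau(t)=T\lfloor t/T\rfloor$ be the time of the latest exchange. In place of (3), worker $k$ uses

$$r_j^{(k,t)}=\frac{L_j^{(k)}r_j^{(k,0)}+\sum_{i=1}^{t}\mathbf 1_{S^{(k,i)}}(j)+\sum_{l\ne k}\sum_{i=1}^{\tau(t)}\mathbf 1_{S^{(l,i)}}(j)}{L_j^{(k)}+t+(K-1)\tau(t)}, \tag{5}$$

again truncated to $[\epsilon,1-\epsilon]$. These probabilities still change by $O(1/t)$ per iteration, so the same proof gives the remaining results of Staerk et al. (2024); see Appendix B.

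**Theorem 3.** *Let $K,T\in\mathbb N$, $\boldsymbol r^{(k,0)}\in(0,1)^p$, $L_j^{(k)}>0$, $\epsilon\in(0,0.5)$ and the starting models be arbitrary. Then both assertions of Theorem 1 hold for the chain of every worker.*

**Corollary 4.** *Under the assumptions of Theorem 3, the pooled proposal probabilities after $m$ rounds satisfy $r_j^{(k,mT)}\to\pi_j$ in probability as $m\to\infty$, for all $j$ and $k$.*

## 5 Discussion

The argument uses little that is specific to MAdaSub. Besides (4), it needs only that every $P_{\boldsymbol r}$ preserves $\pi$, that $P_{\boldsymbol r}^n(S,\cdot)\to\pi$ uniformly in $S$ and $\boldsymbol r$, and that $P_{t+1}-P_t\to0$ in probability. Thus it also reproves the result of Roberts and Rosenthal (2007) in the finite-state form quoted by Staerk et al. (2024, Theorem A.1).

Like the original theorem, the result is qualitative. The factor $1-\epsilon^p$ is too close to one to explain the practical performance of MAdaSub for large $p$. For strong laws and central limit theorems, which are not part of that theorem, we refer to the martingale approach of Laitinen and Vihola (2024).

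## Appendix A: Proofs for the serial algorithm

**Notation A.1.** Let $\|f\|=\max_S|f(S)|$. Matrices act on functions by $(Pf)(S)=\sum_VP(S,V)f(V)$ and carry the corresponding operator norm, so that transition matrices have norm one. A sequence $(f_t)_{t\ge1}$ of random functions on $\mathcal M$ is called *slow* if each $f_t$ is $\mathcal F_t$-measurable and centred, $\|f_t\|\le1$, and $E\|f_{t+1}-f_t\|\to0$.

By (3), we have $|r_j^{(t+1)}-r_j^{(t)}|=|\mathbf 1_{S^{(t+1)}}(j)-r_j^{(t)}|/(L_j+t+1)\le1/(t+1)$, and truncation does not increase distances. By (1) and (2), the map $\boldsymbol r\mapsto P_{\boldsymbol r}$ is continuous on the compact set $[\epsilon,1-\epsilon]^p$, hence uniformly continuous. Therefore

$$E\|P_{t+1}-P_t\|\to0. \tag{6}$$

**Lemma A.1.** *If $f$ is centred and $\boldsymbol r\in[\epsilon,1-\epsilon]^p$, then $P_{\boldsymbol r}f$ is centred and $\|P_{\boldsymbol r}f\|\le(1-\epsilon^p)\|f\|$.*

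*Proof.* For $S\ne V$, the expression

$$\pi(S)P_{\boldsymbol r}(S,V)=\min\{\pi(S)q(V;\boldsymbol r),\,\pi(V)q(S;\boldsymbol r)\}$$

is symmetric in $S$ and $V$. Hence $\pi(P_{\boldsymbol r}f)=\pi(f)=0$. For all $S$ and $V$, (1) and (2) give

$$P_{\boldsymbol r}(S,V)\ge\min\Big\{q(V;\boldsymbol r),\,\frac{\pi(V)q(S;\boldsymbol r)}{\pi(S)}\Big\}\ge\epsilon^p\pi(V),$$

where the second entry of the minimum is omitted if $\pi(S)=0$. Since $f$ is centred,

$$(P_{\boldsymbol r}f)(S)=\sum_V\big(P_{\boldsymbol r}(S,V)-\epsilon^p\pi(V)\big)f(V).$$

The weights in this sum are nonnegative and add up to $1-\epsilon^p$. ∎

**Lemma A.2.** *Every slow sequence $(f_t)$ satisfies $E[f_t(S^{(t)})]\to0$.*

*Proof.* The sequence $(P_tf_t)$ is again slow, by Lemma A.1, (6) and

$$\|P_{t+1}f_{t+1}-P_tf_t\|\le\|f_{t+1}-f_t\|+\|P_{t+1}-P_t\|.$$

Since $f_t$ is $\mathcal F_t$-measurable, (4) gives $E[f_t(S^{(t+1)})\mid\mathcal F_t]=(P_tf_t)(S^{(t)})$. Consequently,

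$$E\big[f_{t+1}(S^{(t+1)})\big]=E\big[f_t(S^{(t+1)})\big]+o(1)=E\big[(P_tf_t)(S^{(t)})\big]+o(1).$$

Thus replacing a slow sequence $(f_t)$ by $(P_tf_t)$ leaves $\limsup_t|E[f_t(S^{(t)})]|$ unchanged. Fix $n\in\mathbb N$ and make this replacement $n$ times. With $P_t^n$ the $n$-th power of the matrix $P_t$, Lemma A.1 yields

$$\limsup_{t\to\infty}\big|E[f_t(S^{(t)})]\big|=\limsup_{t\to\infty}\big|E[(P_t^nf_t)(S^{(t)})]\big|\le(1-\epsilon^p)^n.$$

Now let $n\to\infty$. ∎

*Proof of Theorem 1.* (a) For $A\subseteq\mathcal M$, the constant sequence $f_t=\mathbf 1_A-\pi(A)$ is slow, so $\Pr(S^{(t)}\in A)\to\pi(A)$ by Lemma A.2. There are only finitely many sets $A$.

(b) After shifting and scaling, we may assume that $g$ is centred and $\|g\|\le1$. Put $a_0=0$ and $a_t=\frac1t\sum_{i=1}^tg(S^{(i)})$. Then $|a_t|\le1$ and $|a_{t+1}-a_t|\le2/(t+1)$, so $f_t=a_tg$ is slow. By Lemma A.2,

$$c_t:=E\big[a_t\,g(S^{(t)})\big]\to0.$$

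Squaring the identity $(i-1)a_{i-1}=ia_i-g(S^{(i)})$ gives

$$i^2a_i^2-(i-1)^2a_{i-1}^2\le2i\,a_i\,g(S^{(i)}).$$

Summing over $i=1,\dots,t$ and taking expectations, we obtain

$$E[a_t^2]\le\frac2{t^2}\sum_{i=1}^ti\,c_i\le\frac2t\sum_{i=1}^t|c_i|\to0.\qquad∎$$

*Proof of Corollary 2.* By (3), $r_j^{(t)}$ differs from $\frac1t\sum_{i=1}^t\mathbf 1_{S^{(i)}}(j)$ by at most $L_j/(L_j+t)$. Apply Theorem 1(b) with $g(S)=\mathbf 1_S(j)$. ∎

## Appendix B: Proofs for the parallel algorithm

*Proof of Theorem 3.* Fix a worker $k$. Let $\mathcal F_t$ be generated by the models of all workers up to iteration $t$, and let $P_t=P_{\tilde{\boldsymbol r}^{(k,t)}}$. Then $P_t$ is $\mathcal F_t$-measurable and (4) holds for the chain $S^{(k,t)}$.

From $t$ to $t+1$, the denominator $W$ in (5) increases by an integer $d$ with $1\le d\le KT$, and the numerator increases by some $s\in[0,d]$. Hence

$$\big|r_j^{(k,t+1)}-r_j^{(k,t)}\big|=\frac{|s-d\,r_j^{(k,t)}|}{W+d}\le\frac{KT}{t+1},$$

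and (6) follows from uniform continuity as before. The proof of Theorem 1 uses the updating rule only through (4) and (6), so it applies to the chain of worker $k$. ∎

*Proof of Corollary 4.* By (5), $r_j^{(k,mT)}$ differs from

$$\frac1K\sum_{l=1}^K\frac1{mT}\sum_{i=1}^{mT}\mathbf 1_{S^{(l,i)}}(j)$$

by at most $L_j^{(k)}/(L_j^{(k)}+mTK)$. By Theorem 3, each of the $K$ inner averages converges to $\pi_j$ in probability. ∎
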